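# From Rough Noise Schedules to the Lindelöf Hypothesis: Sharp Discretization Orders for Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for score-based diffusion models deteriorate when the coefficients of the forward SDE are rough in time. We ask whether this loss occurs on a typical time grid or only on exceptional ones. We consider the Euler–Maruyama sampler with $N$ equal steps on $[0,T]$, a ResNet score, and coefficients that are $\alpha$-Hölder in time, $0<\alpha<1/2$. We prove that its discretization error in total variation has three different orders: $\alpha$ on the worst grid, $2\alpha$ for most $N$, and $\rho(\alpha)$ for most $T$. Here $\rho(\alpha)$ solves $\mu(1-\rho)=\alpha$, where $\mu$ is the Lindelöf function of the Riemann zeta function. The upper bounds allow nonlinear forward drifts and hold uniformly over the network parameters. All three orders are sharp, already for standard Gaussian data and the exact score. Known estimates for $\zeta$ give $\rho(\alpha)\ge(2\alpha)^{2/3}$, and the identity $\rho(\alpha)=\alpha+1/2$ for all $\alpha$ is equivalent to the Lindelöf hypothesis.

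## 1. Introduction

Diffusion models produce samples by undoing a process that turns data into noise [8, 18]. In continuous time they are specified by two dynamics:

- *Forward process.* A stochastic differential equation (SDE) with drift $f$ and noise schedule $g$ runs on $[0,T]$ and brings the data distribution close to a known prior.
- *Backward process.* A network replaces the unknown score in the time-reversed SDE, which is solved with $N$ steps of size $h=T/N$.

Most convergence results take $f$ and $g$ to be constant or smooth in time. Huang, Jiang and Wu [9] recently gave an end-to-end total variation (TV) bound for ResNet scores in which $g$ is only continuous. Their discretization term involves moduli of continuity evaluated at $h$, and they conclude that time regularity is critical for sampling. For $\alpha$-Hölder coefficients with $\alpha<1/2$, their reverse-time estimate has order $h^\alpha$, and their end-to-end bound contains $h^{\alpha/2}$.

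An error of size $h^\alpha$ requires the local errors to accumulate with little cancellation, so the schedule must oscillate in step with the grid. But $N$ and $T$ are chosen by the user. This suggests the following question: *how fast does the unmodified sampler converge on a typical grid?*

The answer depends on which of the two parameters is typical, and it involves the Lindelöf function
$$\mu(\sigma)=\inf\{\theta:\ \zeta(\sigma+i\tau)=O(\tau^\theta)\text{ as }\tau\to\infty\}.$$
For $0<\alpha<1/2$, let $\rho(\alpha)\in(0,1)$ be the unique solution of
$$\mu\big(1-\rho(\alpha)\big)=\alpha .$$
Our contributions are the following, with all orders understood up to an arbitrarily small loss.

- We bound the TV error by a truncation term, the score error on the grid, and a discretization term. The last has order $2\alpha$ in mean square over $N$, and order $\rho(\alpha)>2\alpha$ in mean square over $T$. The good grids do not depend on the network.
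- We show that these orders, and the worst-case order $\alpha$, cannot be improved. In particular, the Lindelöf hypothesis $\mu(1/2)=0$ is equivalent to a statement about sampling a standard Gaussian with its exact score.

Section 2 discusses earlier work and Section 3 describes the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

**Notations:** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the norm of a Hilbert space $H$, complexified when needed. The $\alpha$-Hölder seminorm is $[G]_\alpha$, and $\|G\|_{C^\alpha}=\|G\|_\infty+[G]_\alpha$. The Fourier transform is $\widehat G(\xi)=\int G(t)e^{-2\pi i\xi t}dt$. Positive constants $c,C$ may depend on $d$, $T_0$, fixed exponents such as $\alpha$ and $\varepsilon$, and the quantities in (A1)–(A4) below. They never depend on the grid, the prior or the network.

## 2. Related Works

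### 2.1. Discretization of Diffusion Samplers

Chen et al. [5] bound the sampling error by comparing path measures through Girsanov's theorem, and [9] follows this approach. Higher-order schemes are treated, for example, in [16]. A comparison of path measures integrates the squared drift error, so it cannot see cancellation between steps. We compare terminal laws through an auxiliary process that is steered to the correct endpoint. This idea comes from coupling by change of measure [2] and from the shifted composition method of Altschuler and Chewi [1].

### 2.2. Time-Irregular Coefficients and Randomized Quadrature

For a drift that is Lipschitz in space and $\alpha$-Hölder in time, the Euler scheme has worst-case order $\alpha$. Drawing an independent evaluation time in each step raises the strong order to essentially $\alpha+1/2$ when $\alpha\le1/2$; see Kruse and Wu [13] for ODEs and Bao and Wu [3] for SDEs.

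Closest to our question is the work of Kritzer, Kuo, Nuyens and Ullrich [12], which builds on Bakhvalov's idea of a random number of nodes. They obtain order $\alpha+1/2$ for periodic Sobolev smoothness $\alpha>1/2$, and they add a random shift to treat $\alpha\le1/2$. Our divisor count in Lemma 4.4 is modeled on theirs. Krieg and Novak [11] combine a random dilation with a random shift.

The grid of a diffusion sampler is anchored at $t=0$, so changing $N$ or $T$ provides no shift. To our knowledge, the orders for $\alpha<1/2$ without a shift have not been determined before, even for the rectangle rule.

### 2.3. Riemann Sums and the Zeta Function

Jessen [10] and Rudin [17] showed that the convergence of Riemann sums of rough functions depends on the arithmetic of the number of nodes. Müntz's formula [19, §2.11] expresses the Mellin transform of a Riemann sum error through $\zeta$. Lemma 4.5 rests on a finite version of that formula. We prove no new bound for $\zeta$ itself.

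## 3. Score-based diffusion models

### 3.1. Forward SDE and its time reversal

Fix $T_0>0$, and let the horizon $T$ range over $\mathcal T=[T_0,2T_0]$. The forward process in $\mathbb R^d$ is
$$dx_t=f(t,x_t)\,dt+g(t)\,dB_t,\qquad x_0\sim p_{\rm data},\qquad 0\le t\le 2T_0. \tag{1}$$
Let $p_t$ be the density of $x_t$. The reverse drift along the forward path is
$$F(t)=-f(t,x_t)+g^2(t)\nabla\ln p_t(x_t). \tag{2}$$
We view $F$ as a curve in $L^2(\Omega;\mathbb R^d)$. It does not depend on $T$ or $N$.

Fix $T$ and put $\mathcal G_u=\sigma(x_r:T-u\le r\le T)$. Under the assumptions of Section 4.1, the time reversal theorem [6] provides a $(\mathcal G_u)$-Brownian motion $\bar B$ such that
$$x_t=x_T+\int_t^TF(r)\,dr+Z_{T-t},\qquad Z_u=\int_0^ug(T-r)\,d\bar B_r. \tag{3}$$

### 3.2. Score network and sampler

As in [9], the score network is $s_\Theta(t,x)=z^L$, where
$$z^0=x,\qquad z^l=z^{l-1}+W^l\psi\big(V^lz^{l-1}+U^le(t)\big),\quad 1\le l\le L.$$
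Here $\psi$ acts coordinatewise and $e$ is a time embedding.

Put $h=T/N$, $t_k=kh$ and $b_\Theta=-f+g^2s_\Theta$. The sampler of [9], indexed by forward time, draws $y_N$ from a prior $\pi$ and iterates
$$y_{k-1}=y_k+h\,b_\Theta(t_k,y_k)+\xi_k,\qquad \xi_k\sim\mathcal N\Big(0,\int_{t_{k-1}}^{t_k}g^2(r)\,dr\;I_d\Big), \tag{4}$$
with independent noises. Let $q^\Theta_{T,N}$ be the law of $y_0$. We measure the score error at the times used by the sampler:
$$\ell_{T,N}(\Theta)=h\sum_{k=1}^Ng^2(t_k)\,\mathbb E\big|s_\Theta(t_k,x_{t_k})-\nabla\ln p_{t_k}(x_{t_k})\big|^2 .$$

## 4. Main results: Discretization orders on typical grids

### 4.1. Assumptions and preliminary results

Throughout, $0<\alpha<1/2$ and $t,t'\in[0,2T_0]$.

- **(A1)** $p_{\rm data}$ has a finite fourth moment.
- **(A2)** $|f(t,0)|\le C_f$, the map $f(t,\cdot)$ is $C_f$-Lipschitz, and $|f(t,x)-f(t',x)|\le C_f(1+|x|)|t-t'|^\alpha$.
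- **(A3)** $g$ is positive and $\alpha$-Hölder.
- **(A4)** Each $p_t$ is positive and $C^1$, $|\nabla\ln p_t(0)|\le C_p$, and $\nabla\ln p_t$ is $C_p$-Lipschitz.
- **(A5)** $\psi$ is Lipschitz and all weight matrices have spectral norm at most $B_\Theta$.

**Remark 4.1.** By (A5), $s_\Theta(t,\cdot)$ is $K$-Lipschitz with $K=\exp(L\,\mathrm{Lip}_\psi B_\Theta^2)$. We use no other property of the network.

Assumption (A4) is the condition imposed on the marginal score in [9]. It holds for Ornstein–Uhlenbeck-type processes when $p_{\rm data}$ is a compactly supported law convolved with a nondegenerate Gaussian. We do not assume bounded support, regularity of the conditional score, or differentiability of $f$ in time.

The next two lemmas are proved in Appendix B.

**Lemma 4.1 (Regularity of the reverse drift).** *Under (A1)–(A4), $F$ has continuous sample paths and $\|F(t)-F(t')\|\le C|t-t'|^\alpha$.*

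**Lemma 4.2 (Truncated zeta sums).** *Let $\zeta_n(s)=\sum_{k\le n}k^{-s}-\frac{n^{1-s}}{1-s}$. If $0<\sigma<1$ and $\theta>\mu(\sigma)$, then*
$$|\zeta_n(\sigma+i\tau)|\le C(1+|\tau|)^\theta\qquad\text{for all }n\ge1,\ \tau\in\mathbb R.$$

### 4.2. Discretization orders: Upper bounds

For a continuous $H$-valued function $G$, define the errors of the rectangle rule by
$$D_h(G;t)=\int_0^t\big(G(r)-G(h\lceil r/h\rceil)\big)dr,\qquad E_n(G;u)=\frac1u\int_0^uG(r)\,dr-\frac1n\sum_{k=1}^nG\Big(\frac{ku}n\Big).$$
Thus $D_h(G;nh)=nh\,E_n(G;nh)$. Set
$$\mathcal R(T,N)=\frac{\|D_h(F;T)\|^2}{T}+\int_0^T\frac{\|D_h(F;t)\|^2}{t^2}\,dt+h^2 .$$
In $\mathcal R$, the local errors are summed before they are squared. The first lemma shows that this quantity controls the sampler.

**Lemma 4.3 (Reduction to quadrature).** *Under (A1)–(A5),*
$$\mathrm{KL}(p_{\rm data}\,\|\,q^\Theta_{T,N})\le \mathrm{KL}(p_T\,\|\,\pi)+C\,\ell_{T,N}(\Theta)+CK^2\,\mathcal R(T,N).$$

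We then average the quadrature error in two ways.

**Lemma 4.4 (Typical number of nodes).** *Let $G:[0,1]\to H$ and $\varepsilon>0$. For all integers $M\ge2$ and all $t\in(0,1]$,*
$$\frac1M\sum_{M\le N<2M}\|D_{1/N}(G;t)\|^2\le C\,[G]_\alpha^2\;t^{2-2\alpha}M^{-4\alpha+\varepsilon}.$$

**Lemma 4.5 (Typical interval length).** *Let $G:[0,2]\to H$ and $0<\gamma<\rho(\alpha)$. For all $n\ge1$,*
$$\int_1^2\|E_n(G;u)\|^2\,du\le C\,[G]_\alpha^2\;n^{-2\gamma}.$$

**Theorem 4.6 (Sampling error).** *Assume (A1)–(A5). For all $T\in\mathcal T$, $N\ge1$, $\pi$ and $\Theta$,*
$$\mathrm{TV}(q^\Theta_{T,N},p_{\rm data})\le\underbrace{\mathrm{TV}(\pi,p_T)}_{\text{truncation}}+\underbrace{C\sqrt{\ell_{T,N}(\Theta)}}_{\text{score error}}+\underbrace{CK\sqrt{\mathcal R(T,N)}}_{\text{discretization}}. \tag{5}$$
*Moreover, for every $\varepsilon>0$:*

*(i) for all $T$ and $N$,* $\ \mathcal R(T,N)\le CN^{-2\alpha}$;

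*(ii) for all $T$ and $M\ge2$,* $\ \dfrac1M\displaystyle\sum_{M\le N<2M}\mathcal R(T,N)\le CM^{-4\alpha+\varepsilon}$;

*(iii) for all $N$,* $\ \displaystyle\int_{\mathcal T}\mathcal R(T,N)\,dT\le CN^{-2\rho(\alpha)+\varepsilon}$.

**Remark 4.2.** For every $T$, part (ii) and Markov's inequality give $\sqrt{\mathcal R}\le N^{-2\alpha+\varepsilon}$ outside a set of $N$ of density zero. For almost every $T$, part (iii) and the Borel–Cantelli lemma give $\sqrt{\mathcal R}\le N^{-\rho(\alpha)+\varepsilon}$ for all large $N=2^n$. The exceptional sets do not depend on $\Theta$, so the network may be trained after the grid is chosen.

**Remark 4.3 (Comparison with prior work).** Part (i) recovers the known worst-case order. Parts (ii) and (iii) improve it without changing the algorithm. The last entry of the table uses Theorem 4.9 below.

| Discretization term in TV | Order | Value at $\alpha=1/16$ |
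|---|---|---|
| End-to-end bound of [9] | $\alpha/2$ | $1/32$ |
| Every grid | $\alpha$ | $1/16$ |
| Most $N$ | $2\alpha$ | $1/8$ |
| Most $T$ | $\rho(\alpha)$ | between $1/4$ and $9/16$ |

We do not estimate $\ell_{T,N}$. Up to a constant independent of $\Theta$, it is the population denoising loss at $t_1,\dots,t_N$ whenever that loss is finite [20]. Approximation, generalization and optimization errors enter (5) only through this term.

### 4.3. Discretization orders: Lower bounds

Consider the variance-preserving model
$$f(t,x)=-\tfrac12\beta(t)x,\qquad g^2=\beta,\qquad p_{\rm data}=\pi=\mathcal N(0,I_d). \tag{6}$$
Its score is $-x$ at all times. One ReLU block with $V=(I,-I)^\top$, $W=(-2I,2I)$ and $U=0$ represents this score exactly. With that network, the first two terms of (5) vanish. Let $\mathcal E_\beta(T,N)$ denote the resulting TV error.

Let $\mathcal B$ be the closure of the Lipschitz functions in $C^\alpha([0,2T_0])$, and let $\mathcal U=\{\beta\in\mathcal B:1<\beta<2\}$. Every $\beta\in\mathcal U$ gives a model satisfying (A1)–(A4).

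The schedules that resist averaging over $T$ oscillate like $t\cos(\tau\ln t)$. A dilation changes only their amplitude and phase:
$$E_N(t^{1-i\tau};T)=T^{1-i\tau}c_N(\tau),\qquad c_N(\tau)=\frac1{2-i\tau}-N^{i\tau-2}\sum_{k\le N}k^{1-i\tau}. \tag{7}$$

**Lemma 4.7 (Large zeta sums).** *Let $0<\varepsilon<1-\rho(\alpha)$. For infinitely many $N$ there is $\tau\ge1$ with $|c_N(\tau)|\ge\tau^\alpha N^{-\rho(\alpha)-\varepsilon}$.*

**Theorem 4.8 (Sharpness of the three orders).** *Fix $T_*\in\mathcal T$. For all $\beta$ in a dense $G_\delta$ subset of $\mathcal U$ and every $\varepsilon>0$:*

*(i) $\mathcal E_\beta(T_*,N)\ge N^{-\alpha-\varepsilon}$ for infinitely many $N$;*

*(ii) for infinitely many $M$, $\ \mathcal E_\beta(T_*,N)\ge M^{-2\alpha-\varepsilon}$ for every $N$ with $M\le N<2M$;*

*(iii) there is a sequence $N_j\to\infty$ such that, for almost every $T\in\mathcal T$,*
$$\mathcal E_\beta(T,N_j)\ge N_j^{-\rho(\alpha)-\varepsilon}\quad\text{for all large }j.$$

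Theorems 4.6 and 4.8 are unconditional, and they identify $\rho(\alpha)$ as the optimal order at a typical horizon. Its numerical value is a question about $\zeta$.

**Theorem 4.9 (Equivalence with the Lindelöf hypothesis).** *We have*
$$2\alpha<(2\alpha)^{2/3}\le\rho(\alpha)\le\alpha+\tfrac12,$$
*and $\rho(\alpha)\ge1/2$ for $\alpha\ge13/84$. The following statements are equivalent.*

*(a) The Lindelöf hypothesis holds.*

*(b) $\rho(\alpha)=\alpha+1/2$ for all $\alpha\in(0,1/2)$.*

*(c) For every schedule $\beta:[0,2T_0]\to(1,2)$ that is Hölder with some positive exponent,*
$$\int_{\mathcal T}\mathcal E_\beta(T,N)\,dT=O(N^{-1/2}).$$

**Remark 4.4.** By (b), a typical horizon performs as well as randomizing every step [3, 13], for all $\alpha$, exactly when the Lindelöf hypothesis holds.

A recent preprint [15] announces that $\zeta$ has no zeros with $\operatorname{Re}s>7/8$. Granting this, Littlewood's argument [19, §14.2] gives $\mu(7/8)=0$, and hence $\rho(\alpha)>1/8$ however small $\alpha$ is. None of our theorems uses [15].

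## 5. Proofs

The facts (Z1)–(Z3) and (G), and Lemmas A.1 and A.2, are stated in Appendix A.

### 5.1. Proof of results in Section 4.2

**Proof of Lemma 4.3.** Write $r^+=h\lceil r/h\rceil$ and $\delta(r)=F(r)-F(r^+)$.

**Step 1.** We construct a process that has the same endpoints as $x$. For $0<t\le T$, let
$$v(t)=\int_t^T\frac{\delta(r)}r\,dr,\qquad \tilde x_t=x_t-t\,v(t).$$
Both are $\mathcal G_{T-t}$-measurable, and $\tilde x_T=x_T$. The paths of $\delta$ are bounded, so $tv(t)\to0$ as $t\downarrow0$. Thus $\tilde x$ extends continuously with $\tilde x_0=x_0$.

Fubini's theorem gives $\int_t^Tv=\int_t^T\delta-tv(t)$. Together with (3), this yields
$$\tilde x_t=x_T+\int_t^T\big(F(r^+)+v(r)\big)dr+Z_{T-t}.$$
Define
$$a(r)=F(r^+)+v(r)-b_\Theta(r^+,\tilde x_{r^+}),\qquad \tilde Z_u=Z_u+\int_0^ua(T-r)\,dr.$$
Then
$$\tilde x_{t_{k-1}}=\tilde x_{t_k}+h\,b_\Theta(t_k,\tilde x_{t_k})+\tilde Z_{T-t_{k-1}}-\tilde Z_{T-t_k}.$$
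So $x_0$ is the output of recursion (4) when the initial point and noise path are $(x_T,\tilde Z)$. When they have law $\pi\otimes\mathrm{Law}(Z)$, the output has law $q^\Theta_{T,N}$. The process $a(T-\cdot)$ is progressively measurable. Data processing, the chain rule and (G) therefore give
$$\mathrm{KL}(p_{\rm data}\,\|\,q^\Theta_{T,N})\le\mathrm{KL}(p_T\,\|\,\pi)+\frac12\int_0^T\frac{\|a(r)\|^2}{g^2(r)}\,dr. \tag{8}$$

**Step 2.** We estimate the integral in (8). For $r\in(t_{k-1},t_k]$,
$$a(r)=g^2(t_k)\big(\nabla\ln p_{t_k}(x_{t_k})-s_\Theta(t_k,x_{t_k})\big)+\big(b_\Theta(t_k,x_{t_k})-b_\Theta(t_k,\tilde x_{t_k})\big)+v(r).$$
The map $b_\Theta(t_k,\cdot)$ is $CK$-Lipschitz, and $g$ is bounded above and away from zero. Hence the integral is at most
$$C\ell_{T,N}(\Theta)+CK^2h\sum_{k=1}^Nt_k^2\|v(t_k)\|^2+C\int_0^T\|v(t)\|^2dt.$$
We have $v(t_N)=0$. For $1\le k<N$ and $t\in[t_k,t_{k+1}]$, Lemma 4.1 gives $t_k\|v(t_k)\|\le T\|v(t)\|+Ch^{1+\alpha}$. The middle term is therefore at most $CK^2\big(\int_0^T\|v\|^2+h^2\big)$.

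Finally, expanding the squares and applying Fubini's theorem,
$$\int_0^T\|v(t)\|^2dt=\int_0^T\!\!\int_0^T\frac{\langle\delta(r),\delta(r')\rangle}{\max(r,r')}\,dr\,dr'=\frac{\|D_h(F;T)\|^2}T+\int_0^T\frac{\|D_h(F;t)\|^2}{t^2}dt .$$
This proves the lemma. ∎

**Proof of Lemma 4.4.** Assume $[G]_\alpha=1$. If $t\le1/M$, then $\|D_{1/N}(G;t)\|\le tM^{-\alpha}\le t^{1-\alpha}M^{-2\alpha}$. So let $t>1/M$.

**Step 1.** We localize and smooth $G$. Only its values on $[0,t']$ matter, where $t'=\min(2t,1)$. Subtract $G(0)$, reflect about $t'$, and extend by zero. The new function is supported in $[0,4t]$, is bounded by $1$, and has Hölder seminorm at most $1$.

Fix a small $\eta\in(0,\alpha)$ and put $\theta=\alpha-\eta$. Lemma A.1 with $A^2=8t$ gives
$$\int(1+|\xi|)^{2\theta}\|\widehat G(\xi)\|^2d\xi\le Ct. \tag{9}$$

Let $\Lambda=tM^2\in[M,M^2]$. Choose a Schwartz function $\varphi$ with $\widehat\varphi(0)=1$, $|\widehat\varphi|\le1$ and $\operatorname{supp}\widehat\varphi\subset[-1,1]$. Put $G_\Lambda=G*\Lambda\varphi(\Lambda\,\cdot)$. Then $\|G-G_\Lambda\|_\infty\le C\Lambda^{-\alpha}$, so
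$$\|D_{1/N}(G-G_\Lambda;t)\|\le Ct\Lambda^{-\alpha}=Ct^{1-\alpha}M^{-2\alpha}.$$
It remains to treat $G_\Lambda$.

**Step 2.** We estimate the multiplier $m_N(\xi)=D_{1/N}(e^{2\pi i\xi\,\cdot};t)$. Let $\Delta_N(\xi)=\operatorname{dist}(\xi,N\mathbb Z\setminus\{0\})$, which is at most $N$. We claim that
$$|m_N(\xi)|\le\frac C{1+\Delta_N(\xi)}. \tag{10}$$
Trivially $|m_N|\le2$, and the last, incomplete cell contributes at most $2/N$. The complete cells contribute
$$\int_{-1/N}^0(e^{2\pi i\xi r}-1)\,dr\cdot\sum_{1\le k\le Nt}e^{2\pi i\xi k/N}.$$
In modulus, the first factor is at most $C\min(N^{-1},|\xi|N^{-2})$ and the second is at most $N/\operatorname{dist}(\xi,N\mathbb Z)$. The product is at most $C/N$ if $|\xi|\le N/2$, and at most $C/\Delta_N(\xi)$ otherwise. This proves (10).

**Step 3.** We average over $M\le N<2M$. Split the real line into intervals of length $N$ centered at the multiples of $N$. Since $2\theta<1$, (10) gives
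$$\int_{|\xi|\le\Lambda}\frac{|m_N(\xi)|}{(1+|\xi|)^{2\theta}}d\xi\le C\ln M\sum_{1\le j\le\Lambda/N+1}(jN)^{-2\theta}\le CM^{\eta-1}\Lambda^{1-2\theta}. \tag{11}$$
Let $\nu(n)$ be the number of divisors of $|n|$. For $|\xi|\le\Lambda$, group the values of $N$ according to their nonzero multiple nearest to $\xi$. The divisor bound $\nu(n)\le C|n|^{\eta/4}$ then gives
$$\sum_N|m_N(\xi)|\le C\sum_{n\ne0,\ |n-\xi|\le2M}\frac{\nu(n)}{1+|n-\xi|}\le CM^\eta. \tag{12}$$

By Fourier inversion, $D_{1/N}(G_\Lambda;t)=\int_{|\xi|\le\Lambda}m_N\widehat{G_\Lambda}\,d\xi$. The Cauchy–Schwarz inequality and (11) yield
$$\|D_{1/N}(G_\Lambda;t)\|^2\le CM^{\eta-1}\Lambda^{1-2\theta}\int_{|\xi|\le\Lambda}|m_N(\xi)|(1+|\xi|)^{2\theta}\|\widehat G(\xi)\|^2d\xi.$$
By (12) and (9), the average over $N$ is at most
$$CM^{2\eta-2}\Lambda^{1-2\theta}t=CM^{2\eta}t^2\Lambda^{-2\theta}\le CM^{6\eta}\,t^{2-2\alpha}M^{-4\alpha}.$$
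Taking $\eta\le\varepsilon/6$ completes the proof. ∎

**Proof of Lemma 4.5.** Assume $[G]_\alpha=1$. Subtract $G(0)$, reflect about $2$, and extend by zero beyond $4$. This leaves $E_n(G;u)$ unchanged for $u\le2$.

Put $\sigma=1-\gamma\in(0,1)$. By (Z1) we have $\mu(\sigma)<\alpha$, so we can fix $\theta\in(\mu(\sigma),\alpha)$.

The function $\Phi(x)=e^{\sigma x}G(e^x)$ vanishes for $x\ge\ln4$. It satisfies $\|\Phi(x)\|\le Ce^{\sigma x}$, and $\|\Phi(x+y)-\Phi(x)\|\le Ce^{\sigma x}|y|^\alpha$ for $|y|\le1$. The Mellin transform $\widetilde G(s)=\int_0^\infty G(t)t^{s-1}dt$ satisfies $\widetilde G(\sigma+i\tau)=\widehat\Phi(-\tau/2\pi)$. Lemma A.1 therefore gives
$$\int(1+|\tau|)^{2\theta}\|\widetilde G(\sigma+i\tau)\|^2d\tau\le C. \tag{13}$$

Write $E_n(G;u)=\int_0^1G(ur)\,dr-\frac1n\sum_kG(uk/n)$. For $\operatorname{Re}s=\sigma$, all integrals below converge absolutely, and
$$\int_0^\infty E_n(G;u)u^{s-1}du=\Big(\frac1{1-s}-n^{s-1}\sum_{k\le n}k^{-s}\Big)\widetilde G(s)=-n^{s-1}\zeta_n(s)\widetilde G(s).$$
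Plancherel's theorem, Lemma 4.2 and (13) now give
$$\int_0^\infty\|E_n(G;u)\|^2u^{2\sigma-1}du=\frac{n^{-2\gamma}}{2\pi}\int|\zeta_n(\sigma+i\tau)|^2\|\widetilde G(\sigma+i\tau)\|^2d\tau\le Cn^{-2\gamma}.$$
Restricting to $1\le u\le2$ proves the lemma. ∎

**Proof of Theorem 4.6.** Apply Lemma 4.3 with prior $p_T$, followed by Pinsker's inequality. Replacing the prior by $\pi$ changes the output law by at most $\mathrm{TV}(\pi,p_T)$. This gives (5).

(i) Lemma 4.1 gives $\|D_h(F;t)\|\le Cth^\alpha$, which suffices.

(ii) With $G(t)=F(Tt)$, we have $D_h(F;Tt)=T\,D_{1/N}(G;t)$. Apply Lemma 4.4 and use $\int_0^1t^{-2\alpha}dt<\infty$.

(iii) For $t\le h$ we have $\|D_h(F;t)\|/t\le Ch^\alpha$. For $1\le n<N$ and $t\in[t_n,t_{n+1}]$,
$$\|D_h(F;t)\|/t\le\|E_n(F;t_n)\|+Ch^\alpha/n.$$
Consequently,
$$\mathcal R(T,N)\le C\|E_N(F;T)\|^2+\frac CN\sum_{n<N}\|E_n(F;nT/N)\|^2+CN^{-1-2\alpha}.$$
Fix $0<\gamma<\rho(\alpha)$. For $n\le N$, apply Lemma 4.5 to $G(t)=F(nT_0t/N)$ with $u=T/T_0$. Since $[G]_\alpha\le C(n/N)^\alpha$,
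$$\int_{\mathcal T}\|E_n(F;nT/N)\|^2dT\le C(n/N)^{2\alpha}n^{-2\gamma}.$$
By (Z1), $\gamma<\alpha+1/2$. Hence $\sum_{n<N}n^{2\alpha-2\gamma}\le CN^{1+2\alpha-2\gamma}$, and $\int_{\mathcal T}\mathcal R\,dT\le CN^{-2\gamma}$ follows. ∎

### 5.2. Proof of results in Section 4.3

We write $\rho=\rho(\alpha)$.

**Proof of Lemma 4.7.** Suppose the claim fails. Since $|c_N(\tau)|\le2$, we then have $|c_N(\tau)|\le C\tau^\alpha N^{-\rho-\varepsilon}$ for all $N\ge1$ and $\tau\ge1$. For $N\le\tau$, this gives
$$\Big|\sum_{k\le N}k^{1-i\tau}\Big|\le N^2|c_N(\tau)|+\frac{N^2}\tau\le C\tau^\alpha N^{2-\rho-\varepsilon}.$$
Let $\sigma=1-\rho-\varepsilon/2\in(0,1)$. Partial summation against $k^{-1-\sigma}$ yields
$$\Big|\sum_{k\le\tau}k^{-\sigma-i\tau}\Big|\le C\tau^\alpha\sum_{N\ge1}N^{-1-\varepsilon/2}\le C\tau^\alpha.$$
By (Z2) with $x=\tau$, it follows that $\mu(\sigma)\le\alpha$. But $\sigma<1-\rho$, so (Z1) gives $\mu(\sigma)>\alpha$. This is a contradiction. ∎

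**Proof of Theorem 4.8.**

**Step 1.** We compute the output law. In model (6), recursion (4) reads $y_{k-1}=(1-\frac h2\beta(t_k))y_k+\xi_k$. Solving the recursion for the variance shows that $y_0\sim\mathcal N(0,(1+\Psi)I_d)$, where
$$\Psi=\Psi_{T,N}(\beta)=\sum_{k=1}^Nw_k\Big[\int_{t_{k-1}}^{t_k}\beta-h\beta(t_k)+\frac{h^2}4\beta(t_k)^2\Big],\qquad w_k=\prod_{1\le j<k}\Big(1-\frac h2\beta(t_j)\Big)^2. \tag{14}$$
Comparing the probabilities that the first coordinate lies in $[-1,1]$ gives
$$\mathcal E_\beta(T,N)\ge c\min(1,|\Psi|). \tag{15}$$
Formula (14) is continuous in $(\beta,T)$. It also makes sense for complex $\beta$, and $|\Psi|\le C$ whenever $\|\beta\|_\infty\le4$.

**Step 2.** We reduce the theorem to three density statements. Fix a rational $\varepsilon>0$ with $\max(2\alpha,\rho)+3\varepsilon<1$. For $j\ge1$, define the following subsets of $\mathcal U$:
$$\begin{aligned}
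\mathcal O^1_j&=\{\beta:\ \exists N\ge j,\ \ |\Psi_{T_*,N}(\beta)|>N^{-\alpha-3\varepsilon}\},\\
\mathcal O^2_j&=\{\beta:\ \exists M\ge j,\ \ |\Psi_{T_*,N}(\beta)|>M^{-2\alpha-3\varepsilon}\text{ for all }M\le N<2M\},\\
\mathcal O^3_j&=\big\{\beta:\ \exists N\ge j,\ \ \big|\{T\in\mathcal T:|\Psi_{T,N}(\beta)|\le N^{-\rho-3\varepsilon}\}\big|<2^{-j}\big\}.
\end{aligned}$$
The first two are open by continuity. The third is open by Fatou's lemma, applied to the complementary set of horizons.

Suppose that all these sets are dense. By Baire's theorem, their intersection over $j$ and $\varepsilon$ is a dense $G_\delta$ set. Its elements satisfy (i)–(iii), by (15) and, for (iii), the Borel–Cantelli lemma.

It therefore suffices to approximate a given Lipschitz $\beta_0\in\mathcal U$ from each set. From now on, constants may depend on $\beta_0$, and $N$ is large.

Put $w(t)=\exp(-\int_0^t\beta_0)$. At $\beta=\beta_0$, each bracket in (14) is $O(h^2)$, and $w_k=w(t)+O(h)$ for $t\in[t_{k-1},t_k]$. The derivative of $w_k$ in a continuous direction $\phi$ is $O(\|\phi\|_\infty)$. Hence, uniformly in $T\in\mathcal T$,
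$$\Psi_{T,N}(\beta_0)=O(h),\qquad \frac d{d\lambda}\Psi_{T,N}(\beta_0+\lambda\phi)\Big|_{\lambda=0}=T\,E_N(w\phi;T)+O(h\|\phi\|_\infty). \tag{16}$$

**Step 3.** We show that $\mathcal O^1_j$ and $\mathcal O^2_j$ are dense, using the classical device of a perturbation that vanishes at the nodes. Given a nonempty set $\Gamma\subset[0,T_*]$ of at most $P$ points, let
$$\phi(t)=P^{-\alpha-\varepsilon}\min\{1,P\operatorname{dist}(t,\Gamma)\}.$$
This function is Lipschitz, and $\|\phi\|_{C^\alpha}\le2P^{-\varepsilon}$. At least half of $[0,T_*]$ lies at distance at least $T_*/(4P)$ from $\Gamma$, so $\int_0^{T_*}\phi\ge cP^{-\alpha-\varepsilon}$.

If $\Gamma$ contains $\{kT_*/N:1\le k\le N\}$, adding $\phi$ changes only the integrals in (14). Therefore
$$\Psi_{T_*,N}(\beta_0+\phi)=\Psi_{T_*,N}(\beta_0)+\sum_kw_k\int_{t_{k-1}}^{t_k}\phi\ \ge\ cP^{-\alpha-\varepsilon}-\frac CN.$$
For $\mathcal O^1_j$, let $\Gamma$ be a single grid and $P=N$. For $\mathcal O^2_j$, let $\Gamma$ be the union of the grids with $M\le N<2M$ and $P=2M^2$. For large $N$, respectively $M$, the schedule $\beta_0+\phi$ lies in the required set, and it tends to $\beta_0$.

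**Step 4.** We show that $\mathcal O^3_j$ is dense. Take a large $N$ and the corresponding $\tau$ from Lemma 4.7. Define
$$\phi(t)=\frac{t^{1-i\tau}}{w(t)},\qquad \eta=\tau^{-\alpha}N^{-\varepsilon},\qquad \beta_\lambda=\beta_0+\eta(\lambda_1\operatorname{Re}\phi+\lambda_2\operatorname{Im}\phi),\quad\lambda\in[-1,1]^2.$$
We have $\|\phi\|_\infty\le C$, and $\phi$ is $C\tau$-Lipschitz. Thus $\|\phi\|_{C^\alpha}\le C\tau^\alpha$, and
$$\|\beta_\lambda-\beta_0\|_{C^\alpha}\le CN^{-\varepsilon}. \tag{17}$$

Fix $T\in\mathcal T$ and let $Q(\lambda)=\Psi_{T,N}(\beta_\lambda)$. By (16), (7) and the choice of $\tau$,
$$|\nabla Q(0)|\ge\eta\big(T_0^2|c_N(\tau)|-C/N\big)\ge cN^{-\rho-2\varepsilon}.$$
By Step 1, $Q$ is a polynomial bounded by $C$ on the complex polydisc of radius $c/\eta$. Let $Q_m$ be its Taylor polynomial at $0$ of degree $m=\lceil1/\varepsilon\rceil$. Cauchy's estimates give $|Q-Q_m|\le C\eta^{m+1}\le C/N$ on $[-1,1]^2$. Since $\rho+3\varepsilon<1$,
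$$|Q(\lambda)|\le N^{-\rho-3\varepsilon}\quad\Longrightarrow\quad|Q_m(\lambda)|\le CN^{-\varepsilon}|\nabla Q_m(0)|.$$
By Lemma A.2, the measure of the set of such $\lambda$ tends to zero as $N\to\infty$, uniformly in $T$.

For large $N$, Fubini's theorem now provides one $\lambda$ for which the set of $T$ with $|\Psi_{T,N}(\beta_\lambda)|\le N^{-\rho-3\varepsilon}$ has measure below $2^{-j}$. Then $\beta_\lambda\in\mathcal O^3_j$, and (17) completes the proof. ∎

**Proof of Theorem 4.9.** By (Z3), $\alpha=\mu(1-\rho)\le\frac12\rho^{3/2}$. This gives $\rho\ge(2\alpha)^{2/3}$, which exceeds $2\alpha$. The upper bound is part of (Z1). If $\rho<1/2$, then $\alpha=\mu(1-\rho)<\mu(1/2)\le13/84$.

Assume (a). Convexity and the lower bound in (Z1) give $\mu(\sigma)=1/2-\sigma$ on $[0,1/2]$, which is (b).

Assume (b). A Hölder schedule is $\alpha$-Hölder for some $\alpha\in(0,1/2)$, and then $\rho(\alpha)>1/2$. Theorem 4.6(iii) and the Cauchy–Schwarz inequality give (c).

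Assume (c), fix $\alpha$, and take $\beta$ from Theorem 4.8. Part (iii) of that theorem and Fatou's lemma give
$$\liminf_{j\to\infty}N_j^{\rho+\varepsilon}\int_{\mathcal T}\mathcal E_\beta(T,N_j)\,dT\ge T_0 .$$
So $\rho+\varepsilon\ge1/2$ for every $\varepsilon>0$. It follows that $\mu(1/2)\le\mu(1-\rho)=\alpha$. Letting $\alpha\downarrow0$ gives (a). ∎

## 6. Conclusion

For $\alpha$-Hölder coefficients with $\alpha<1/2$, the modulus of continuity at the step size describes the sampling error only on exceptional grids. A typical number of steps doubles the order. A typical horizon raises it further, to an exponent determined by the growth of $\zeta$ in the critical strip. Both improvements hold for the unmodified sampler, uniformly over the network parameters, and both are sharp.

The results determine exponents only. We have not tracked the dependence on the dimension or removed the factors $N^\varepsilon$, and the lower bounds hold along subsequences. It remains open to find the typical rates for moduli of continuity weaker than every Hölder modulus.

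## Appendix A. Cited results and lemmas

**(Z1)** The function $\mu$ is convex, continuous and non-increasing. It equals $1/2-\sigma$ for $\sigma\le0$ and vanishes for $\sigma\ge1$ [19, §5.1]. It follows that $\mu$ is strictly decreasing where it is positive, and that $\mu(\sigma)\ge1/2-\sigma$. Thus $\rho(\alpha)$ is well defined and $\rho(\alpha)\le\alpha+1/2$.

**(Z2)** For fixed $\sigma\in(0,1)$ and $s=\sigma+i\tau$, uniformly in $x\ge\max(1,|\tau|)$,
$$\zeta(s)=\sum_{k\le x}k^{-s}-\frac{x^{1-s}}{1-s}+O(x^{-\sigma})$$
[19, Theorem 4.11].

**(Z3)** For $0\le\sigma\le1$ we have $\mu(\sigma)\le\frac12(1-\sigma)^{3/2}$ (Heath-Brown [7, Theorem 5]). Also $\mu(1/2)\le13/84$ (Bourgain [4]).

**(G)** Let $Z$ be as in (3), let $Y$ be $\mathcal G_0$-measurable, and let $(a_u)$ be progressively measurable. Then
$$\mathrm{KL}\Big(\mathrm{Law}\big(Y,\,Z+\textstyle\int_0^\cdot a_u\,du\big)\,\Big\|\,\mathrm{Law}(Y)\otimes\mathrm{Law}(Z)\Big)\le\dfrac12\displaystyle\int_0^T\frac{\mathbb E|a_u|^2}{g^2(T-u)}\,du$$
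whenever the right side is finite. This is Föllmer's entropy inequality [14, Proposition 1], applied conditionally on $Y$ after a deterministic time change.

**Lemma A.1.** *Let $\Phi\in L^2(\mathbb R;H)$ satisfy $\|\Phi\|_{L^2}\le A$ and $\|\Phi(\cdot+y)-\Phi\|_{L^2}\le A|y|^\alpha$ for $|y|\le1$. Then $\int(1+|\xi|)^{2\theta}\|\widehat\Phi(\xi)\|^2d\xi\le CA^2$ for $0<\theta<\alpha$.*

*Proof.* If $j\ge0$, $2^j\le|\xi|<2^{j+1}$ and $y=2^{-j-2}$, then $|e^{2\pi i\xi y}-1|\ge1$. By Plancherel's theorem, the integral of $\|\widehat\Phi\|^2$ over this shell is at most $A^22^{-2j\alpha}$. Sum over $j$, and use the $L^2$ bound for $|\xi|<1$. ∎

**Lemma A.2.** *Fix $m$. As $\eta\downarrow0$, the measure of $\{\lambda\in[-1,1]^2:|Q(\lambda)|\le\eta\}$ tends to zero, uniformly over real polynomials $Q$ of degree at most $m$ with $|\nabla Q(0)|\ge1$.*

*Proof.* Dividing $Q$ by the Euclidean norm of its coefficient vector only enlarges the set, so we may assume that this norm is $1$. A sequence of counterexamples would have a subsequence converging uniformly to a nonzero polynomial. The zero set of the limit would have positive measure, which is impossible. ∎

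## Appendix B. Proofs

**Proof of Lemma 4.1.** By (A4) and $\int p_t=1$, the densities $p_t$ are bounded and Lipschitz on each ball, uniformly in $t$. They are weakly continuous in $t$, so $p_t(x)$ is jointly continuous.

For $\varphi\in C_c^\infty(\mathbb R^d)$ and $t'<t$, Itô's formula and integration by parts give
$$\int\varphi\,(p_t-p_{t'})\,dx=\int_{t'}^t\!\!\int\varphi\,p_r\Big[\frac{g^2}2\big(\Delta\ln p_r+|\nabla\ln p_r|^2\big)-\operatorname{div}f-f\cdot\nabla\ln p_r\Big]dx\,dr.$$
By (A2) and (A4), the bracket is bounded in modulus by $C(1+|x|^2)$ almost everywhere. Letting $\varphi\ge0$ concentrate at a point, we obtain
$$|p_t(x)-p_{t'}(x)|\le C(1+|x|^2)\int_{t'}^tp_r(x)\,dr.$$
Thus $t\mapsto p_t(x)$ is Lipschitz with $|\partial_t\ln p_t(x)|\le C(1+|x|^2)$ almost everywhere. The function $\chi=\ln p_t-\ln p_{t'}$ therefore satisfies $|\chi(x)|\le C(1+|x|^2)|t-t'|$.

Its gradient is $2C_p$-Lipschitz, so Taylor's formula gives
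$$\eta\,|\nabla\chi(x)|\le2\sup_{|y-x|\le\eta}|\chi(y)|+C_p\eta^2.$$
Taking $\eta=|t-t'|^{1/2}$ yields
$$|\nabla\ln p_t(x)-\nabla\ln p_{t'}(x)|\le C(1+|x|^2)|t-t'|^{1/2}.$$
Consequently $b(t,x)=-f(t,x)+g^2(t)\nabla\ln p_t(x)$ satisfies
$$|b(t,x)-b(t',x')|\le C(1+|x|^2)|t-t'|^\alpha+C|x-x'|.$$
Since $F(t)=b(t,x_t)$, the lemma follows from the standard bounds $\sup_t\mathbb E|x_t|^4\le C$ and $\mathbb E|x_t-x_{t'}|^2\le C|t-t'|$. ∎

**Proof of Lemma 4.2.** Let $s=\sigma+i\tau$. For $n\ge|\tau|$, the claim follows from (Z2) and the definition of $\mu$.

Let $n<|\tau|$. Choose $\eta>0$ with $\sigma+\eta<1$ and $\mu(\sigma)+3\eta<\min(\theta,1)$. Perron's formula in integrated form states that
$$(x-k)_+=\frac1{2\pi i}\int_{\operatorname{Re}z=2}\frac{x^{z+1}k^{-z}}{z(z+1)}\,dz.$$
Subtract the cases $x=n+1$ and $x=n$, multiply by $k^{-s}$, and sum over $k$. This gives
$$\sum_{k\le n}k^{-s}=\frac1{2\pi i}\int_{\operatorname{Re}z=2}\zeta(s+z)\kappa(z)\,dz,\qquad\kappa(z)=\frac{(n+1)^{z+1}-n^{z+1}}{z(z+1)}=\frac1z\int_n^{n+1}x^z\,dx.$$
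Move the contour to $\operatorname{Re}z=\eta$. The horizontal contributions vanish, because $\kappa(z)=O_n(|z|^{-2})$ and $\zeta$ grows with exponent less than $1$ in this strip.

The only pole crossed is $z=1-s$. Its residue satisfies $|\kappa(1-s)|\le2n/|\tau|\le2$. Likewise $|n^{1-s}/(1-s)|\le1$.

On the new line, the two expressions for $\kappa$ and the monotonicity of $\mu$ give
$$|\kappa(z)|\le C|\tau|^\eta\min\big(|z|^{-1},|\tau||z|^{-2}\big),\qquad|\zeta(s+z)|\le C(|\tau|+|z|)^{\mu(\sigma)+\eta}.$$
Splitting the integral at $|z|=|\tau|$, we find that it is at most $C|\tau|^{\mu(\sigma)+2\eta}\ln(2|\tau|)\le C|\tau|^\theta$. ∎
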